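# Learning a Gaussian Process with an Unknown Spectral Mixture Kernel in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) with a spectral mixture (SM) kernel can describe many stationary patterns, but its training methods have no polynomial-time guarantee in high dimension. We give an algorithm with such a guarantee. It observes one noisy sample path at independent Gaussian inputs in $\mathbb R^D$ and does not know the kernel. Suppose that the mixture components have bounded width and that the GP which knows the kernel has a polynomial learning curve. The algorithm then reaches squared error $\epsilon$ in time polynomial in $D$, $1/\epsilon$, the inverse of the smallest mixture weight, and $e^{\gamma^2}$, where $\gamma$ is the bandwidth. The components need not be separated or linearly independent. The exponential dependence on $\gamma^2$ is necessary for statistical query algorithms. Earlier algorithms of this type require positive amplitudes, which a GP does not have. We remove that requirement with two tools: (1) a spectral averaging inequality that controls cancellation between amplitudes, and (2) an enlarged test space that stops errors from compounding across moment orders.

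## 1 Introduction

The accuracy of a GP model depends on its kernel, which is rarely known in advance. By Bochner's theorem, choosing a stationary kernel amounts to choosing a measure on frequencies. Wilson and Adams [1] took this measure to be a Gaussian mixture and obtained the SM kernel. Random Fourier features [2] replace the measure by finitely many spectral points. These points can be optimized [3] or given a variational distribution [4]. Jung, Song and Park [5] tie that distribution to the mixture components, and train SM kernels on data with hundreds of input dimensions.

All of these training methods search a non-convex objective, and they leave a basic question open: can a GP with an unknown SM kernel be learned efficiently in high dimension? A grid over frequencies has size exponential in $D$. Polynomial regression costs $D^{\Theta(t)}$, and the degree $t$ grows with both the bandwidth and the required accuracy. Moment methods avoid this cost for sums of cosines with *positive* amplitudes [6], because their moment matrices are positive semidefinite. The amplitudes of a GP have both signs and can cancel.

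We answer the question for Gaussian inputs. Our algorithm replaces $D^{\Theta(t)}$ by a fixed polynomial times $2^{O(t)}$. For squared bandwidth $O(\log D)$, bounded component widths and inverse-polynomial weights, not knowing the kernel therefore costs only a polynomial amount of data and time. For larger bandwidth, no polynomial statistical query algorithm exists, even with one component.

The proof has two parts: (1) we show that the randomness of the GP makes an indefinite moment matrix reveal the covariance of the process, and (2) we enlarge the space on which this matrix is measured, so that the errors of earlier steps enter only through a high power. The same argument applies to ReLU networks with arbitrary hidden weights and slightly random output weights. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Spectral Mixture (SM) Kernel

We use angular frequencies. The spectral measure $p=\sum_{q=1}^Q w_qN(\mu_q,\Lambda_q)$, with $\sum_qw_q\le1$, defines the kernel

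$$k(\tau)=\sum_{q=1}^Qw_q\exp\left(-\tfrac12\tau^T\Lambda_q\tau\right)\cos(\mu_q^T\tau).\tag{1}$$

The matrices $\Lambda_q\succe0$ are arbitrary. Diagonal matrices give the usual SM kernel, and $\Lambda_q=0$ gives the sparse spectrum GP [3]. A sample path is

$$f(x)=\int\cos(s^Tx)\,dZ_1(s)+\int\sin(s^Tx)\,dZ_2(s),\tag{2}$$

where $Z_1,Z_2$ are independent Gaussian white noises with control measure $p$.

### 2.2 Learning Problem

One path $f$ is drawn. The learner receives independent examples $(x,y)$ with $x\sim N(0,I_D)$ and $y=f(x)+\xi$. The noise $\xi$ is independent of $(f,x)$, is centered, and has variance at most 1. Gaussian inputs with another known covariance reduce to this case by whitening.

We write $\|f\|_r$ for the norm of $L^r(N(0,I_D))$, and $\mathcal K$ for the covariance operator of $f$ on $L^2(N(0,I_D))$. Running times count real arithmetic operations, with the singular value decomposition as a polynomial-time primitive.

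### 2.3 Hermite Features

Let $\mathcal T_n=(\mathbb R^D)^{\otimes n}$, with Euclidean norm $\|\cdot\|$, and let $v_n(s)=s^{\otimes n}/\sqrt{n!}$. For $u\in\mathcal T_n$ and an independent $z\sim N(0,I_D)$, define

$$\psi_u(x,z)=\frac{\operatorname{Re}\langle u,(x+iz)^{\otimes n}\rangle}{\sqrt{n!}},\qquad H_u(x)=\mathrm E_z\,\psi_u(x,z),$$

where the pairing is bilinear. We use the following standard facts [7].

* The polynomial $H_u$ depends only on the symmetrization of $u$. The map $u\mapsto H_u$ is an isometry from symmetric tensors onto the $n$-th Hermite space.
* Every $f\in L^2$ has an orthogonal expansion $f=\sum_nH_{F_n}$ with symmetric $F_n$. We put $f_{\le t}=\sum_{n\le t}H_{F_n}$.
* A polynomial $q$ of degree at most $n$ in Gaussian variables satisfies $\|q\|_r\le(r-1)^{n/2}\|q\|_2$ for $r\ge2$ (hypercontractivity). By Minkowski's inequality this also holds for vector-valued $q$.

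Wick's formula gives $\mathrm E|\langle u,(x+iz)^{\otimes n}\rangle|^2\le2^nn!\|u\|^2$. Hence, for a given $f$,

$$\mathrm E[y\psi_u]=\langle u,F_n\rangle,\qquad\mathrm E\psi_u^2\le2^n\|u\|^2,\qquad\mathrm E[y^2\psi_u^2]\le(\|f\|_4^2+1)\,6^n\|u\|^2.\tag{3}$$

Let $B_j$ be $F_{2j}$ arranged as a symmetric matrix on $\mathcal T_j$. We write $P_U$ for the orthogonal projector onto $U$.

## 3 Polynomial-Time Learning for SM Kernel

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $\kappa\ge1$. There are a constant $c=c(\alpha,\kappa)$ and an algorithm with the following property. Suppose that the kernel (1) satisfies, for every $q$,*

$$w_q\ge w_0,\qquad\|\mu_q\|^2+\operatorname{tr}\Lambda_q\le\gamma^2,\qquad\|\Lambda_q\|_{\rm op}\le\kappa,$$

*and that $\operatorname{tr}\mathcal K^{1-\alpha}\le d$ with $d\ge1$. Given $w_0,\gamma,d$ and $\epsilon,\beta\in(0,1/2)$, the algorithm uses at most*

$$\left(\frac{D\,d\,e^{\gamma^2}}{w_0\,\epsilon\,\beta}\right)^{c}$$

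*examples and operations. With probability at least $1-\beta$ over the path, the examples and its own randomness, it returns both of the following.*

1. *A predictor $\hat f$, computable within the same bound, with $\|\hat f-f\|_2^2\le\epsilon$.*
2. *A linear space $\mathcal V$ of features, of dimension within the same bound, such that an independent path $f'$ satisfies $\mathrm E_{f'}\operatorname{dist}(f',\mathcal V)^2\le\epsilon$.*

The second conclusion means that one path yields features for the whole process. The trace condition is automatic whenever the GP that knows the kernel has a polynomial learning curve (Section 5.1).

The rest of this section explains 1) which properties of the process are used, 2) how signed amplitudes are handled, 3) how errors are kept from compounding, and 4) how these steps combine into an algorithm.

### 3.1 Moment Matrices of an SM Process

Put $m=\lceil6/\alpha^2\rceil$. Let $t\ge1$ be an integer and let $\Theta\ge\max\{100,D,2^t\}$. We call a random function $f$ **$(t,\Theta)$-regular** if there is a finite measure $\nu$ on $\mathbb R^D$, with finite moments, such that the matrices $C_n=\int v_nv_n^T\,d\nu$ satisfy three conditions.

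* **(R1)** $\mathrm E\|f\|_4^4\le\Theta$. For $n\le2t$, we have $\mathrm E[F_nF_n^T]\preceq\Theta C_n$, $\operatorname{tr}C_n\le\Theta$ and $\operatorname{tr}C_n^{1-\alpha}\le\Theta$.
* **(R2)** For $1\le j\le t$, we have $B_j=B_j^0+g_jC_j$, where the scalar $g_j$ is independent of $B_j^0$ and has a density bounded by $\Theta$.
* **(R3)** Every vector-valued polynomial $q$ of degree at most $2t$ satisfies $\|q\|_{L^r(\nu)}^2\le\Theta\|q\|_{L^2(\nu)}^2$ for $r\in\{4,2m+2\}$.

**Proposition 2.** *Under the assumptions of Theorem 1, $f$ is $(t,\Theta)$-regular whenever*

$$\Theta\ge\max\{100,\;D,\;d,\;(2m+1)^{2t}e^{\gamma^2}/w_0\}.$$

*Moreover, $\mathrm E[F_nF_n^T]=C_n$ and $\mathrm E\|f-f_{\le t}\|_2^2\le\exp\left(-(t-8\gamma^2)/(16\kappa)\right)$.*

Condition (R2) is the main observation. The moment matrix of order $2j$ is indefinite, but it contains an independent random multiple of the covariance of order $j$.

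### 3.2 Spectral Averaging for Signed Amplitudes

We want to discard the directions on which $B_j$ is small. This is safe only if those directions also have small variance under $C_j$.

**Proposition 3.** *Let $f$ be regular, let $\delta>0$, and put $R_j=\delta^2(B_j^2+\delta^2I)^{-1}$. Then*

$$\mathrm E\operatorname{tr}(C_jR_j)\le\pi\Theta^2\delta^\alpha.$$

*Every orthogonal projector $\Pi$ with $\|B_j\Pi\|_{\rm op}\le\delta$ satisfies $\Pi\preceq2R_j$.*

Proposition 3 bounds the discarded variance for all such projectors at once. In particular, $\Pi$ may depend on $f$.

### 3.3 Enlarged Test Space for Error Control

The matrix $B_j$ is too large to estimate. Following [6, 8], we build nested subspaces. Let $U_0=\mathbb R$. At order $j$, we split

$$L_j=U_{j-1}\otimes\mathbb R^D=U_j\oplus E_j$$

into a retained part $U_j$ and a discarded part $E_j$.

Measuring $B_j$ only on $L_j\times L_j$ is not enough for our argument. The variance discarded earlier perturbs the indefinite matrix and forces a larger threshold, which in turn discards more variance. We therefore measure $B_j$ against a larger space.

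The nesting gives an orthogonal decomposition

$$\mathcal T_j=U_j\oplus\bigoplus_{l=1}^jE_l\otimes\mathcal T_{j-l}.\tag{4}$$

Substitute (4) into its own last factor until $m$ discarded factors appear. This gives $\mathcal T_j=W_j\oplus W_j^\perp$, where

$$W_j=\bigoplus_{r=0}^{m-1}\ \bigoplus_{l_1+\dots+l_r\le j}E_{l_1}\otimes\dots\otimes E_{l_r}\otimes U_{j-\sum l_i},\tag{5}$$

$$W_j^\perp=\bigoplus_{l_1+\dots+l_m\le j}E_{l_1}\otimes\dots\otimes E_{l_m}\otimes\mathcal T_{j-\sum l_i},\tag{6}$$

and all $l_i\ge1$. The only summands of (5) that involve the split at order $j$ are $U_j$ and $E_j$, and their sum is $L_j$. Thus $W_j$ is known before that split is chosen.

**Proposition 4.** *Let $f$ be regular and let $j\le t$.*

*(a) If $\operatorname{tr}(P_{E_l}C_l)\le\eta$ for all $l<j$, then*

$$\operatorname{tr}\big[(P_{W_j^\perp}\otimes I)\,C_{2j}\big]\le\Theta^2(t\Theta\eta)^m.$$

*If the hypothesis also holds for $l=j$, then $\operatorname{tr}(P_{U_j^\perp}C_j)\le t\Theta^3\eta$.*

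*(b) For $n\le2t$ there is a random vector $b_n$, determined by $f$, with $\mathrm E\|b_n\|^2\le\Theta^2$, such that every orthogonal projector $\Pi$ on $\mathcal T_n$ satisfies*

$$\|\Pi F_n\|^2\le\|b_n\|^2\,[\operatorname{tr}(\Pi C_n)]^\alpha.$$

By part (a), the test space misses variance of order $\eta^m$ rather than $\eta$. Part (b) transfers this bound to the observed path, although the subspaces were computed from that path.

### 3.4 Learning Algorithm

Put $\delta=\Theta^{-20/\alpha^2}$ and $N_0=\lceil\delta^{-5m-8}\rceil$. Each estimation step below uses (3) with $N_0$ fresh examples and fresh vectors $z$.

1. For $j=1,\dots,t$, estimate $P_{W_j}B_jP_{L_j}$ in orthonormal product bases, and call the estimate $\hat B_j$. Let $U_j\subseteq L_j$ be spanned by its right singular vectors with singular value above $\delta/2$. Let $E_j$ be the orthogonal complement of $U_j$ in $L_j$. Stop with failure if $\dim U_j>\delta^{-3}$.
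2. For $n=0,\dots,t$, estimate $P_{U_n}F_n$, and call the estimate $\hat F_n$.
3. Draw fresh $z_1,\dots,z_{N_0}$ and return
$$\hat f(x)=\frac1{N_0}\sum_{i=1}^{N_0}\sum_{n=0}^t\psi_{\hat F_n}(x,z_i),\qquad\mathcal V=\operatorname{span}\{H_u:u\in U_n,\ n\le t\}.$$

**Proposition 5.** *The algorithm uses $\Theta^{O(1/\alpha^4)}$ examples and operations. If $f$ is $(t,\Theta)$-regular, then with probability at least $1-1/\Theta$,*

$$\|\hat f-f_{\le t}\|_2^2\le1/\Theta\qquad\text{and}\qquad\operatorname{tr}(P_{U_n^\perp}C_n)\le\Theta^{-10}\quad\text{for all }n\le t.$$

The threshold $\delta$ is the same at every order. This is why the exponent in the running time does not depend on $t$.

## 4 Related Work

SM kernels and their sparse approximations are trained by local optimization of a marginal likelihood or a variational bound [1, 3, 4, 5, 9]. These works do not give global guarantees. Meyer and Musco [10] bound the sample cost of tuning an SM kernel on an interval, using chosen inputs and a search over a net of hyperparameters. Chosen inputs also help for high-dimensional multi-index models [11]. Our learner has only random inputs.

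The closest work is that of Diakonikolas and Kane [6], which builds on Li and Liu [8]. It learns positive combinations of cosines of bounded frequency in polynomial time, and positive combinations of $k$ ReLUs in time $\mathrm{poly}(D,k)2^{\mathrm{poly}(1/\epsilon)}$. Zheng [12] obtains polynomial time for positive ReLU networks. We take from [6, 8] the nested subspaces and the idea of evaluating Hermite tensors by randomization. Our result differs in allowing amplitudes of both signs and a continuous spectrum, both of which the SM process requires.

For worst-case signed output weights, correlational statistical query algorithms need superpolynomial time [13, 14], and known general algorithms are exponential in the number of units [15, 16]. Polynomial algorithms are available under rank conditions on the hidden weights or after perturbing those weights [17]. We leave the hidden weights, which here are the frequencies, arbitrary.

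Spectral averaging comes from the theory of random Schrödinger operators [18, 19]; we include a proof of the form we need. For $m=2$, the space (5) resembles a tangent space of the tensor-train format [20]. To our knowledge, the use of these two tools for moment-based learning is new. Periodic targets of high frequency are known to be hard for gradient methods [21] and, under lattice assumptions, for general algorithms [22]. Proposition 7 adapts the Fourier argument of [21].

## 5 Consequences

### 5.1 Comparison with the GP That Knows the Kernel

Let $\mathcal R(n)$ be the Bayes risk, in $\|\cdot\|_2^2$, from $n$ examples when the kernel is known.

**Proposition 6.** *(a) Suppose that $\mathcal R(n)\le d_0n^{-a}$ for all $n\ge1$, where $d_0\ge1$ and $a\in(0,1]$. Then $\operatorname{tr}\mathcal K^{1-a/4}\le7d_0/a$.*

*(b) If $\|\Lambda_q\|_{\rm op}\le\kappa$ for all $q$, with $\kappa\ge1$, then*

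$$\operatorname{tr}\mathcal K^{1-\alpha}\le2Q\exp\Big(\frac{2\kappa}{1-\alpha}\max_q\operatorname{tr}\Lambda_q^{1-\alpha}\Big).$$

By part (a), the trace condition of Theorem 1 asks only that the problem be polynomially learnable with the kernel given.

Part (b) gives explicit cases. The sparse spectrum GP with $Q$ equally weighted, arbitrary spectral points of norm at most $\gamma$ is learned in time $\mathrm{poly}(D,Q,e^{\gamma^2},1/\epsilon)$. The same holds if each point is widened by a covariance whose $i$-th eigenvalue is $O(i^{-2})$, with an unknown orientation for each component.

### 5.2 Necessity of the Bandwidth Condition

A statistical query of tolerance $\tau$ returns $\mathrm E\,\phi(x,y)$ within $\tau$, for a chosen function $\phi$ with values in $[-1,1]$.

**Proposition 7.** *Let $16\le\gamma^2\le D$, and let the noise be nondegenerate Gaussian. Draw $s\sim N(0,\gamma^2I/D)$, and let $f(x)=a\cos(s^Tx)+b\sin(s^Tx)$ be a path of the GP with kernel $\cos(s^T\tau)$. For any algorithm that makes at most $e^{\gamma^2/32}$ queries of tolerance $e^{-\gamma^2/32}$, there are valid answers for which*

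$$\|\hat f-f\|_2^2\ge\|f\|_2^2-(a^2+b^2)/16$$

*with probability at least $1-17e^{-\gamma^2/32}$.*

Here $\|s\|^2\le2\gamma^2$ with probability at least $1-2/D$, and $\|f\|_2^2$ is close to $(a^2+b^2)/2$. Thus, in the statistical query model, the factor $e^{O(\gamma^2)}$ in Theorem 1 cannot be replaced by $e^{o(\gamma^2)}$.

### 5.3 Networks with Perturbed Output Weights

**Proposition 8.** *Let $f(x)=\sum_{i=1}^kc_i\max\{u_i^Tx,0\}$ with arbitrary unit vectors $u_i$. Suppose that $c=c^0+\rho g/\sqrt k$, where $\|c^0\|_1\le1$, $\rho\in(0,1]$ and $g\sim N(0,I_k)$. Then $f$ can be learned to squared error $\epsilon$, with probability $0.9$, in time $\mathrm{poly}(D,k,1/\rho)\,2^{O(\epsilon^{-2/3})}$.*

A small perturbation of signed output weights therefore gives a running time of the form that [6] obtained for positive weights.

## 6 Conclusion

We showed that a GP with an unknown SM kernel can be learned in polynomial time from random inputs in high dimension, up to the bandwidth at which statistical query algorithms fail. The randomness of the GP takes over the role that positivity plays in earlier moment methods.

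The result has limits. The inputs must be Gaussian, the exponent is large, and the running time depends on the smallest mixture weight. The algorithm returns a predictor and features rather than the parameters $(w_q,\mu_q,\Lambda_q)$. Whether gradient-based training of the objective in [5] admits a similar guarantee remains open.

## 7 Broader Impact

This work is theoretical. It identifies conditions under which a flexible kernel can be learned with a guarantee. The guarantee concerns average squared error under the stated model, and it does not certify predictive uncertainty.

## References

[1] A. G. Wilson and R. P. Adams. Gaussian process kernels for pattern discovery and extrapolation. *ICML*, 2013.

[2] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[3] M. Lázaro-Gredilla, J. Quiñonero-Candela, C. E. Rasmussen and A. R. Figueiras-Vidal. Sparse spectrum Gaussian process regression. *JMLR*, 2010.

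[4] Y. Gal and R. Turner. Improving the Gaussian process sparse spectrum approximation by representing uncertainty in frequency inputs. *ICML*, 2015.

[5] Y. Jung, K. Song and J. Park. Approximate inference for spectral mixture kernel. arXiv:2006.07036, 2020.

[6] I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[7] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[8] J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[9] Z. Yang, A. G. Wilson, A. Smola and L. Song. A la carte: learning fast kernels. *AISTATS*, 2015.

[10] R. A. Meyer and C. Musco. The statistical cost of robust kernel hyperparameter tuning. *NeurIPS*, 2020.

[11] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostically learning multi-index models with queries. *FOCS*, 2024.

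[12] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

[13] I. Diakonikolas, D. M. Kane, V. Kontonis and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*, 2020.

[14] S. Goel, A. Gollakota, Z. Jin, S. Karmalkar and A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. *ICML*, 2020.

[15] S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS*, 2021.

[16] I. Diakonikolas and D. M. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. *COLT*, 2024.

[17] P. Awasthi, A. Tang and A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. *NeurIPS*, 2021.

[18] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 1981.

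[19] J.-M. Combes and P. D. Hislop. Localization for some continuous, random Hamiltonians in $d$-dimensions. *J. Funct. Anal.*, 1994.

[20] C. Lubich, I. Oseledets and B. Vandereycken. Time integration of tensor trains. *SIAM J. Numer. Anal.*, 2015.

[21] O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.

[22] M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[23] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[24] C. A. Micchelli and G. Wahba. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, 1981.

[25] C. A. McCarthy. $c_p$. *Israel J. Math.*, 1967.

## Supplementary Material

### A Proof of Proposition 2

Put $h(s)=e^{-\|s\|^2/2}$ and $d\nu=h^2\,dp$. The generating function of the Hermite polynomials gives $e^{is^Tx}=h(s)\sum_ni^nH_{v_n(s)}(x)$. By (2),

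$$F_n=\pm\int h\,v_n\,dZ,$$

where $Z=Z_1$ for even $n$ and $Z=Z_2$ for odd $n$. Hence $\mathrm E[F_nF_n^T]=C_n$.

**(R1).** On symmetric tensors, $C_n$ is unitarily equivalent to the compression of $\mathcal K$ to the $n$-th Hermite space. Its ordered eigenvalues are therefore at most those of $\mathcal K$. So $\operatorname{tr}C_n\le1$ and $\operatorname{tr}C_n^{1-\alpha}\le d$. Also $\mathrm E\|f\|_4^4=3k(0)^2\le3$.

**(R2).** Since $v_{2j}=\binom{2j}j^{-1/2}v_j\otimes v_j$, we have

$$B_j=\pm\binom{2j}j^{-1/2}\int h\,v_jv_j^T\,dZ_1.$$

Let $g=\int h\,dZ_1/\|h\|_{L^2(p)}$, which is standard normal. Then $\mathrm E[gB_j]=a_jC_j$, where

$$|a_j|=\binom{2j}j^{-1/2}\|h\|_{L^2(p)}^{-1}\ge2^{-t}.$$

The matrix $B_j^0=B_j-ga_jC_j$ is jointly Gaussian with $g$ and uncorrelated with it, so the two are independent. The variable $g_j=a_jg$ has density at most $2^t\le\Theta$.

**(R3).** Multiplying a Gaussian measure, possibly degenerate, by $h^2$ gives a multiple of a Gaussian measure. Thus $\nu=\sum_q\tilde w_qG_q$ with Gaussian probability measures $G_q$. Jensen's inequality gives $\tilde w_q\ge\tilde w:=w_0e^{-\gamma^2}$.

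Let $u$ be a vector-valued polynomial of degree at most $2t$. Put $A_q=\|u\|^2_{L^2(G_q)}$ and $A=\sum_q\tilde w_qA_q=\|u\|^2_{L^2(\nu)}$. Then $A_q\le A/\tilde w$, and hypercontractivity gives

$$\int\|u\|^r\,d\nu\le(r-1)^{tr}\sum_q\tilde w_qA_q^{r/2}\le(r-1)^{tr}\,\tilde w^{1-r/2}A^{r/2}.$$

Raising this to the power $2/r$ proves (R3).

**Tail.** Since $h^2\|v_n\|^2=e^{-\|s\|^2}\|s\|^{2n}/n!$, for every $\theta>0$,

$$\mathrm E\|f-f_{\le t}\|_2^2=\int\Pr[\mathrm{Poisson}(\|s\|^2)>t]\,dp\le(1+\theta)^{-t}\int e^{\theta\|s\|^2}dp.$$

Take $\theta=1/(8\kappa)$, and use $\|s\|^2\le2\|\mu_q\|^2+2\|s-\mu_q\|^2$. The integral over component $q$ is at most

$$e^{2\theta\|\mu_q\|^2}\det(I-4\theta\Lambda_q)^{-1/2}\le e^{4\theta\gamma^2}.$$

Finally, $(1+\theta)^{-t}\le e^{-\theta t/2}$. ∎

### B Proof of Proposition 3

We first show that, for symmetric $B^0$ and $C\succeq0$,

$$\int_{\mathbb R}C^{1/2}\,\delta\big((B^0+gC)^2+\delta^2I\big)^{-1}C^{1/2}\,dg\preceq\pi I.\tag{7}$$

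Suppose that $C\succ0$, and put $M=C^{-1/2}(B^0-i\delta I)C^{-1/2}$. The integrand equals

$$\frac1{2i}\big[(gI+M)^{-1}-(gI+M^*)^{-1}\big].$$

The imaginary part of $M$ is $-\delta C^{-1}\prec0$, so all eigenvalues of $M$ lie in the open lower half-plane. Hence the first resolvent has all its poles in the upper half-plane, with total residue $I$, and the second has none there. Their difference is $O(|g|^{-2})$. Closing the contour in the upper half-plane gives equality in (7). For singular $C$, apply this to $C+\varepsilon I$ and use Fatou's lemma on each quadratic form.

Condition on $B_j^0$. By (R2) and (7),

$$\mathrm E[C_j^{1/2}R_jC_j^{1/2}]\preceq\pi\Theta\delta I.$$

The same matrix is also at most $C_j$, because $R_j\preceq I$. Taking the trace in an eigenbasis of $C_j$, with eigenvalues $\lambda_i$, gives

$$\mathrm E\operatorname{tr}(C_jR_j)\le\sum_i\min\{\lambda_i,\pi\Theta\delta\}\le(\pi\Theta\delta)^\alpha\operatorname{tr}C_j^{1-\alpha}\le\pi\Theta^2\delta^\alpha.$$

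If $\|B_j\Pi\|_{\rm op}\le\delta$, then $\Pi R_j^{-1}\Pi=\Pi+\delta^{-2}\Pi B_j^2\Pi\preceq2I$. Thus $\|R_j^{-1/2}\Pi\|_{\rm op}^2\le2$. This gives $R_j^{-1/2}\Pi R_j^{-1/2}\preceq2I$, that is, $\Pi\preceq2R_j$. ∎

### C Proof of Proposition 4

**(a)** Put $e_l(s)=P_{E_l}v_l(s)$. This is a polynomial of degree at most $l$, and $\|e_l\|^2_{L^2(\nu)}=\operatorname{tr}(P_{E_l}C_l)$. The summands of (6) are orthogonal, and $s^{\otimes2j}$ is a product tensor. With $l_0=2j-\sum_{i\ge1}l_i$, we obtain

$$\|(P_{W_j^\perp}\otimes I)v_{2j}(s)\|^2=\sum_{l_1+\dots+l_m\le j}\frac{l_0!\,l_1!\cdots l_m!}{(2j)!}\,\|v_{l_0}(s)\|^2\prod_{i=1}^m\|e_{l_i}(s)\|^2.$$

Each factorial ratio is at most 1. There are at most $t^m$ terms. Since $m\ge2$, all of $l_1,\dots,l_m$ are less than $j$.

Integrate against $\nu$. By Hölder's inequality with $m+1$ factors and (R3), each term contributes at most

$$\Theta\operatorname{tr}C_{l_0}\cdot(\Theta\eta)^m\le\Theta^2(\Theta\eta)^m.$$

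This proves the first bound.

Similarly, (4) gives $\|P_{U_j^\perp}v_j\|^2\le\sum_{l\le j}\|e_l\|^2\|v_{j-l}\|^2$. Cauchy–Schwarz and (R3) with $r=4$ bound the integral of each term by $\Theta^3\eta$.

**(b)** By (R1), $F_n$ lies in the range of $C_n$ almost surely. Put $b_n=C_n^{-\alpha/2}F_n$, using the pseudoinverse. Then $\mathrm E\|b_n\|^2\le\Theta\operatorname{tr}C_n^{1-\alpha}\le\Theta^2$.

For a unit vector $u$ in the range of $\Pi$, Jensen's inequality gives

$$\langle u,C_n^\alpha u\rangle\le\langle u,C_nu\rangle^\alpha\le[\operatorname{tr}(\Pi C_n)]^\alpha.$$

Hence $\|\Pi F_n\|^2\le\|\Pi C_n^{\alpha/2}\|_{\rm op}^2\|b_n\|^2\le[\operatorname{tr}(\Pi C_n)]^\alpha\|b_n\|^2$. ∎

### D Proofs of Proposition 5 and Theorem 1

**Cost.** Until the algorithm stops, $\dim L_j\le D\delta^{-3}\le\delta^{-4}$. The sum (5) has at most $(t+1)^m$ summands, each with at most $m$ factors. Thus $\dim W_j\le\delta^{-5m}$.

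Store the bases of $U_j$ and $E_j$ by their coordinates in the product basis of $L_j$. For $\zeta\in\mathbb C^D$, all pairings of these basis vectors with $\zeta^{\otimes j}$ follow from those at order $j-1$ by one matrix multiplication. Pairings with tensor products factorize. So every required $\psi_u$ is computed in time $\delta^{-O(m)}$, and no full tensor is formed. The total cost is $\delta^{-O(m)}=\Theta^{O(1/\alpha^4)}$.

**Events for the path.** Put $\eta=\Theta^6\delta^\alpha$. By Markov's inequality, (R1), and Propositions 3 and 4(b), each of the following $3t+2$ bounds fails with probability at most $\Theta^{-3}$:

$$\|f\|_4\le\Theta,\qquad2\operatorname{tr}(C_jR_j)\le\eta\quad(1\le j\le t),\qquad\|b_n\|^2\le\Theta^5\quad(0\le n\le2t).\tag{8}$$

These events depend only on $f$. Fix a path that satisfies all of them.

**Estimation error.** Each estimation step has at most $\delta^{-5m-4}$ entries. By (3), each summand has variance at most $(\Theta^2+1)6^{2t}\le2\Theta^8$. Given the past, the expected squared Euclidean error of the step is therefore at most $2\Theta^8\delta^4$. The error exceeds $\delta/4$ with probability at most $32\Theta^8\delta^2\le\Theta^{-3}$. Assume that this happens in none of the $2t+1$ steps.

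Since $\|F_{2j}\|\le\|f\|_2\le\Theta$, we have $\dim U_j\le4(\Theta+1)^2/\delta^2\le\delta^{-3}$. The algorithm thus does not stop with failure.

**Induction.** We claim that $\operatorname{tr}(P_{E_j}C_j)\le\eta$ for all $j\le t$. Suppose that this holds at all smaller orders. The choice of $\delta$ gives

$$t\Theta\eta\le\Theta^8\delta^\alpha\le\delta^{\alpha/2}.$$

By both parts of Proposition 4, by (8), and because $\alpha^2m\ge6$,

$$\|P_{W_j^\perp}B_j\|_F^2=\|(P_{W_j^\perp}\otimes I)F_{2j}\|^2\le\Theta^5\big(\Theta^2\delta^{\alpha m/2}\big)^\alpha\le\Theta^7\delta^3\le\delta^2/16.$$

By construction, $\|\hat B_jP_{E_j}\|_{\rm op}\le\delta/2$. Adding the estimation error and the last bound gives

$$\|B_jP_{E_j}\|_{\rm op}\le\delta/2+\delta/4+\delta/4=\delta.$$

Proposition 3 and (8) now give $\operatorname{tr}(P_{E_j}C_j)\le2\operatorname{tr}(C_jR_j)\le\eta$. This proves the claim.

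**Prediction error.** For $n\le t$, Proposition 4 gives

$$\operatorname{tr}(P_{U_n^\perp}C_n)\le\Theta^{10}\delta^\alpha\le\Theta^{-10},\qquad\|P_{U_n^\perp}F_n\|^2\le\Theta^{15}\delta^{\alpha^2}=\Theta^{-5}.$$

Let $\bar f=\sum_{n\le t}H_{\hat F_n}$. Symmetrization is a contraction, so

$$\|\bar f-f_{\le t}\|_2^2\le\sum_{n\le t}\|\hat F_n-F_n\|^2\le(t+1)(\Theta^{-5}+\delta^2)\le\Theta^{-3}.$$

The output $\hat f$ averages $N_0$ independent unbiased estimates of $\bar f$. By (3),

$$\mathrm E_z\|\hat f-\bar f\|_2^2\le N_0^{-1}(t+1)2^t\sum_n\|\hat F_n\|^2\le\Theta^{-6}.$$

So $\|\hat f-\bar f\|_2^2\le\Theta^{-3}$, except with probability $\Theta^{-3}$. In that case $\|\hat f-f_{\le t}\|_2^2\le4\Theta^{-3}\le1/\Theta$. The total failure probability is at most $(5t+4)\Theta^{-3}\le1/\Theta$. This proves Proposition 5. ∎

**Proof of Theorem 1.** Take

$$t=\Big\lceil8\gamma^2+16\kappa\log\frac8{\epsilon\beta}\Big\rceil,\qquad\Theta=\max\Big\{100,\;D,\;d,\;\frac4\epsilon,\;\frac2\beta,\;\frac{(2m+1)^{2t}e^{\gamma^2}}{w_0}\Big\}.$$

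For fixed $\alpha$ and $\kappa$, the cost $\Theta^{O(1/\alpha^4)}$ has the stated form. Proposition 2 gives $\mathrm E\|f-f_{\le t}\|_2^2\le\epsilon\beta/8$. Hence $\|f-f_{\le t}\|_2^2\le\epsilon/4$, except with probability $\beta/2$. By Proposition 5, with overall probability at least $1-\beta$,

$$\|\hat f-f\|_2^2\le\epsilon/2+2/\Theta\le\epsilon.$$

On the same event, an independent path satisfies

$$\mathrm E_{f'}\operatorname{dist}(f',\mathcal V)^2\le\sum_{n\le t}\operatorname{tr}(P_{U_n^\perp}C_n)+\epsilon\beta/8\le\epsilon.\qquad∎$$

### E Proofs for Section 5

We use the spectrum of the Gaussian kernel [23, Section 4.3.1]. On $L^2(N(0,1))$, the kernel $e^{-\lambda(x-x')^2/2}$ has eigenvalues $(1-b)b^n$ for $n\ge0$, where

$$b=\frac{2\lambda}{1+2\lambda+\sqrt{1+4\lambda}}\le\frac\lambda{1+\lambda},\qquad1-b=\frac2{1+\sqrt{1+4\lambda}}\le(1+\lambda)^{-1/2}.\tag{9}$$

**Proof of Proposition 6.** (a) Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathcal K$. Removing the noise cannot increase the Bayes risk. Without noise, the posterior mean lies in a space of dimension at most $n$ determined by the inputs. Hence $\mathcal R(n)\ge\sum_{i>n}\lambda_i$, as in [24].

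It follows that $\lambda_{2n+1}\le\lambda_{2n}\le d_0n^{-1-a}$. Since $\lambda_1\le1$ and $(1+a)(1-a/4)\ge1+a/2$,

$$\operatorname{tr}\mathcal K^{1-a/4}\le1+2d_0\sum_{n\ge1}n^{-1-a/2}\le7d_0/a.$$

(b) Put $r=1-\alpha$. By concavity and (9), $1-b^r\ge r(1-b)\ge r/(2\kappa)$ whenever $\lambda\le\kappa$. The $r$-th powers of the eigenvalues in one dimension therefore sum to at most

$$\frac1{1-b^r}=1+\frac{b^r}{1-b^r}\le\exp(2\kappa\lambda^r/r).$$

The operator of a centered component is a tensor product along the eigenvectors of $\Lambda_q$, so these bounds multiply.

Multiplication by $e^{\pm i\mu_q^Tx}$ is unitary on complex $L^2$. Thus $\mathcal K$ is a sum of $2Q$ unitary conjugates of centered operators, with coefficients at most 1. The claim follows from $\operatorname{tr}(X+Y)^r\le\operatorname{tr}X^r+\operatorname{tr}Y^r$, which holds for positive compact operators and $0<r<1$ [25]. ∎

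**Proof of Proposition 7.** Fix $a$, $b$ and the algorithm's randomness. For $\Psi\in L^2$ and an integer $n\ne0$,

$$\mathrm E_s\big|\mathrm E_x[\Psi(x)e^{ins^Tx}]\big|^2\le\omega_n\|\Psi\|_2^2,$$

where $\omega_n$ is the top eigenvalue of the kernel $e^{-n^2\gamma^2\|x-x'\|^2/(2D)}$. By (9) and Bernoulli's inequality,

$$\omega_n\le(1+n^2\gamma^2/D)^{-D/2}\le(1+\gamma^2/D)^{-D/4}(1+n^2\gamma^2/4)^{-1}\le\frac{e^{-\gamma^2/8}}{4n^2}.$$

So $\sum_{n\ne0}\omega_n\le e^{-\gamma^2/8}$.

For a query $\phi$, expand

$$\mathrm E_\xi\,\phi(x,a\cos\theta+b\sin\theta+\xi)=\sum_{n\in\mathbb Z}\Psi_n(x)e^{in\theta}.$$

The Gaussian noise makes the left side smooth in $\theta$, uniformly in $x$, so the series converges absolutely and uniformly. Parseval's identity gives $\sum_n\|\Psi_n\|_2^2\le1$.

The true value of the query differs from $\mathrm E\Psi_0$ by $\sum_{n\ne0}\mathrm E_x[\Psi_n(x)e^{ins^Tx}]$. By the triangle and Cauchy–Schwarz inequalities, this difference has second moment over $s$ at most $e^{-\gamma^2/8}$. Hence the answer $\mathrm E\Psi_0$, which does not depend on $s$, is valid except with probability $e^{-\gamma^2/16}$.

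Give this answer whenever it is valid. By a union bound, except with probability $e^{-\gamma^2/32}$, the algorithm returns a fixed function $\hat f$ that does not depend on $s$. For that function, $|\mathrm E_x[\hat f(x)e^{is^Tx}]|\le\|\hat f\|_2/4$, except with probability $16e^{-\gamma^2/8}$. On these events,

$$\|\hat f-f\|_2^2\ge\|f\|_2^2+\|\hat f\|_2^2-\tfrac12\sqrt{a^2+b^2}\,\|\hat f\|_2\ge\|f\|_2^2-(a^2+b^2)/16.\qquad∎$$

**Proof of Proposition 8.** Let $h_n$ be the normalized Hermite coefficients of the ReLU. They vanish for odd $n>1$, and

$$h_{2j}^2=\frac{((2j-3)!!)^2}{2\pi(2j)!}\asymp j^{-5/2}\qquad(j\ge1).$$

We have $F_n=h_n\sum_ic_iu_i^{\otimes n}$ and $\mathrm E\|F_n\|^2\le2h_n^2$. Thus some $t=O(\epsilon^{-2/3})$ gives $\mathrm E\|f-f_{\le t}\|_2^2\le\epsilon/100$.

Take $\alpha=1/2$ and $\nu=\sum_i\delta_{\sqrt t\,u_i}$. Then

$$C_n=\frac{t^n}{n!}\sum_iu_i^{\otimes n}(u_i^{\otimes n})^T,\qquad4^{-t}\le\frac{t^n}{n!}\le e^t\quad(n\le2t).$$

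We check regularity with $\Theta=\mathrm{poly}(D,k,1/\rho)2^{O(t)}$.

* For (R1), Cauchy–Schwarz and $\mathrm E\|c\|^2\le2$ give $\mathrm E[F_nF_n^T]\preceq2\cdot4^tC_n$. Each $C_n$ has rank at most $k$ and trace at most $ke^t$. Also $\|f\|_4\le3^{1/4}\|c\|_1$.
* For (R2), the mean $\bar g$ of the coordinates of $g$ is independent of their deviations from $\bar g$. Its contribution to $B_j$ is $C_j$ times a normal variable of standard deviation $|h_{2j}|\rho\,j!/(kt^j)\ge|h_{2j}|\rho e^{-t}/k$.
* For (R3), $\nu$ is a sum of unit point masses, so $\|q\|_{L^r(\nu)}\le\|q\|_{L^2(\nu)}$.

Take $\Theta\ge4/\epsilon$. Proposition 5 and Markov's inequality for the tail give $\|\hat f-f\|_2^2\le\epsilon$ with probability at least $0.95$. ∎
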